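# Choosing the Exploration Policy in Online Fitted Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The limit of Gordon's online fitted Q-learning algorithm depends on the exploration policy. We ask whether some exploration policy always gives a good limit. Suppose that the MDP is finite and communicating, that $Q^*$ varies by at most $\epsilon$ within each feature, and that features are updated and decoded with the same weights. Then for any $\delta>0$, some exploration policy makes every greedy policy lose at most $\epsilon+\delta$ per step in the long run. The general bound is $2\epsilon/(1-\gamma)$. The constant is sharp, and if the two sets of weights differ by $\xi$ in total variation, the best guarantee becomes $\epsilon+\Theta(\xi\epsilon/(1-\gamma))$. Finding such an exploration policy from a model of the MDP is PPAD-complete. For any fixed $\gamma$ close enough to 1, it is PPAD-hard even to reach a small constant multiple of the general bound, already for state aggregation.

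## 1 INTRODUCTION

The algorithm studied here comes from (Gordon, 1995b), and the theory of averagers behind it from (Gordon, 1995a). We recall what we need.

Suppose that $M$ is a finite MDP with discount $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. Each state has a finite set of actions. A (state, action) pair $z$ has expected cost $c_z$ and leads to state $y$ with probability $p_{zy}$. We assume that $M$ is *communicating*: uniformly random actions lead from every state to every other. An *exploration policy* is a stationary policy that gives every action positive probability.

The learner keeps a vector $\theta$ of $k$ feature values, which it decodes as

$$Q_\theta(z)=\sum_f p^d_{zf}\theta_f,\qquad V_\theta(x)=\min_a Q_\theta(x,a).$$

On observing a transition from $z$ to $y$, it draws a feature $f$ with probability $p'_{fz}$ and moves $\theta_f$ toward the observed cost plus $\gamma V_\theta(y)$. Both $p'$ and $p^d$ are nonnegative and sum to 1 over $f$, and every feature is drawn by some pair. If the exploration policy visits $z$ with limiting frequency $\mu_z$, the learner's limit $\tilde\theta^\mu$ is the unique solution of

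$$\theta_f=\sum_z \frac{p'_{fz}\mu_z}{\mu(f)}\,b_z(\theta),\qquad b_z(\theta)=c_z+\gamma\sum_y p_{zy}V_\theta(y),\qquad \mu(f)=\sum_z p'_{fz}\mu_z. \tag{1}$$

The right side of the first equation is a monotone max-norm contraction with factor $\gamma$. The weights $p'_{fz}\mu_z/\mu(f)$ form the *encoder*. All our results concern the solution of (1), and none concerns the speed of convergence.

Two numbers describe the features. Call $z$ *attached* to $f$ if $p'_{fz}$ or $p^d_{zf}$ is positive. The *spread* $\epsilon$ is the largest difference in $Q^*$ between two pairs attached to one feature. The *mismatch* is

$$\xi=\max_z \tfrac12\sum_f|p'_{fz}-p^d_{zf}|.$$

Features with $\xi=0$ are *matched*. State aggregation is matched, as is the soft aggregation of (Singh *et al.*, 1995).

A *greedy* policy $\sigma$ is a deterministic stationary policy that minimizes $Q_{\tilde\theta^\mu}$ at each state. The *gap* of a pair is $g_{xa}=Q^*(x,a)-V^*(x)$. The *long-run loss* of $\sigma$ from a start state is the limiting expected average gap of the pairs it visits. Equivalently, it is $1-\gamma$ times the average of $V^\sigma-V^*$ under the limiting state frequencies of $\sigma$, which is the criterion of (Van Roy, 2006). The classical analysis bounds this loss by $2H\epsilon$ for every exploration policy.

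Gordon takes the exploration policy as given. Since it determines the encoder, it is also a design choice. Is there always a choice that removes the factor $H$, and can we find one?

For matched features there always is, although it may depend on the exact state and on the model. Section 2 proves this, and Section 3 shows that the bound is sharp and that mismatch brings the factor $H$ back. Section 4 shows that the search is PPAD-complete. So even with the model in hand, when computing an optimal policy is easy, it can be intractable to find exploration from which the algorithm learns a good one.

## 2 FLOWS AND RESIDUALS

This section proves that good exploration policies exist. The idea is to explore the behavior about which the learner is most optimistic, until no such behavior is left.

**Theorem 1.** *Let $M$ be finite and communicating, and let the features have spread $\epsilon$ and mismatch $\xi$. For every $\delta>0$ there is an exploration policy under which every greedy policy, from every start state, has long-run loss at most*

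$$\epsilon+2\xi H\epsilon+\delta .$$

We begin with the classical bound (Tsitsiklis and Van Roy, 1996; see Li and Bertsekas, 2025, for overlapping features). Let $\theta=\tilde\theta^\mu$, and let $E$ be the largest value of $|\theta_f-Q^*(z)|$ with $z$ attached to $f$. Then $\|Q_\theta-Q^*\|\le E$ in max norm, so $|b_z(\theta)-Q^*(z)|\le\gamma E$ for every $z$. Each $\theta_f$ averages $b_z(\theta)$ over pairs attached to $f$, which gives $E\le\epsilon+\gamma E$. Therefore

$$|\theta_f-Q^*(z)|\le H\epsilon\ \text{ for } z \text{ attached to } f,\qquad \|V_\theta-V^*\|\le H\epsilon. \tag{2}$$

In particular, every greedy action has gap at most $2H\epsilon$.

A *flow* is a probability vector $\nu$ on pairs such that

$$\sum_a\nu_{ya}=\sum_z\nu_zp_{zy}\qquad\text{for all }y.$$

The flows form a polytope $\mathcal F$. The limiting frequencies of any stationary policy, from any start, are a flow. Conversely, a strictly positive flow $\mu$ is the frequency vector of the exploration policy that takes action $a$ at $x$ with probability proportional to $\mu_{xa}$. So we may choose a positive flow in place of a policy.

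Define the *residual* at $z$ by

$$r_z(\theta)=b_z(\theta)-\sum_f p'_{fz}\theta_f .$$

It is 2-Lipschitz in $\theta$ in max norm. Multiplying (1) by $\mu(f)$ and summing over $f$ gives

$$\langle\mu,\,r(\tilde\theta^\mu)\rangle=0. \tag{3}$$

We will find a positive flow $\mu$ for which

$$\langle\nu',\,r(\tilde\theta^\mu)\rangle\le\delta\qquad\text{for every }\nu'\in\mathcal F. \tag{4}$$

If we read $\mu$ as prices and $r$ as excess demand, then (3) is Walras's law and (4) is an approximate market equilibrium. The next step is the usual existence argument for such equilibria (Gale, 1955).

Let $C>0$ bound the absolute costs. At any solution of (1), the entries of $\theta$ and $b$ are at most $CH$ in absolute value, and those of $r$ at most $2CH$. Let $\mu^0$ be the flow of the uniformly random policy, and let $\lambda=\delta/(\delta+4CH)$. For $\nu\in\mathcal F$, put

$$\mu=(1-\lambda)\nu+\lambda\mu^0,\qquad R(\nu)=r(\tilde\theta^{\mu}),\qquad \Psi(\nu)=\Pi(\nu+R(\nu)),$$

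where $\Pi$ is Euclidean projection onto $\mathcal F$.

The map $\Psi$ is Lipschitz. Indeed, replacing $\mu$ by $\mu'$ changes row $f$ of the encoder by at most $2\|\mu-\mu'\|_1/\mu(f)$ in $\ell_1$, and $\mu(f)\ge\lambda\mu^0(f)$. Since (1) is a contraction,

$$\|\tilde\theta^\mu-\tilde\theta^{\mu'}\|\le\frac{2CH^2}{\lambda\min_f\mu^0(f)}\,\|\mu-\mu'\|_1. \tag{5}$$

By Brouwer's theorem, $\Psi$ has a fixed point $\nu$. The optimality condition for the projection says that $\langle\nu'-\nu,R(\nu)\rangle\le0$ for every flow $\nu'$. By (3), every $\nu$ satisfies

$$\langle\nu,R(\nu)\rangle=-\frac{\lambda}{1-\lambda}\langle\mu^0,R(\nu)\rangle\le\frac\delta2 . \tag{6}$$

So the fixed point gives (4), even with $\delta/2$ in place of $\delta$.

It remains to turn (4) into a bound on loss. Let $\theta=\tilde\theta^\mu$ and $\Delta=V_\theta-V^*$. If $z=(x,a)$ is greedy, then $\sum_fp^d_{zf}\theta_f=V^*(x)+\Delta(x)$, and so

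$$r_z(\theta)=g_z+\gamma\sum_yp_{zy}\Delta(y)-\Delta(x)+\sum_f(p^d_{zf}-p'_{fz})\theta_f .$$

The coefficients of the last sum add up to zero, so we may replace $\theta_f$ by $\theta_f-Q^*(z)$ in it. By (2), its absolute value is at most $2\xi H\epsilon$.

Now let $\nu'$ be the limiting frequencies of a greedy policy from any start. Under a flow, the current and next states have the same distribution. Averaging the last identity over $\nu'$ therefore gives

$$\begin{aligned}
\langle\nu',g\rangle&\le\langle\nu',r(\theta)\rangle+(1-\gamma)\sum_{x,a}\nu'_{xa}\Delta(x)+2\xi H\epsilon\\
&\le\delta+\epsilon+2\xi H\epsilon .
\end{aligned}$$

This proves Theorem 1.

Long-run loss ignores transients. If the agent can restart, the same argument also controls ordinary discounted loss. Suppose that after each update the agent jumps, with probability $1-\gamma$, to a state drawn from a distribution $d$. Its frequencies are then the positive points of the polytope

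$$\Big\{\nu\ge0\ \Big|\ \sum_a\nu_{ya}=(1-\gamma)d_y+\gamma\sum_z\nu_zp_{zy}\ \text{ for all } y\Big\}.$$

The proof of (4) works unchanged on this polytope. Let $\nu'$ be the normalized discounted frequencies of a greedy policy $\sigma$ started from $d$. For matched features the residuals telescope, giving $H\langle\nu',r(\theta)\rangle=\langle d,V^\sigma-V_\theta\rangle$. Hence, by (2), some exploration policy achieves

$$\langle d,V^\sigma-V^*\rangle\le H(\epsilon+\delta),$$

where the classical bound is $2H^2\epsilon$. The remaining sections concern long-run loss without restarts.

## 3 LADDERS AND TRAPS

This section shows that Theorem 1 is sharp for matched features. It also shows that the mismatch term is right to within a factor $2/(1+\gamma)$.

**Theorem 2.** *For every $\gamma\in(0,1)$, $\xi\in[0,1]$ and $\delta\in(0,1)$, there is a finite communicating MDP, with features of spread 1 and mismatch $\xi$, in which every exploration policy leads to a greedy policy with long-run loss at least*

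$$1+(1+\gamma)\xi H-\delta$$

*from every start state.*

We first describe two parts that will be used again in Section 4.

The first is a *sink* $s$, which has one action and a feature of its own. The process stays at $s$ with probability $1-\tau$. Otherwise it jumps to a state $x\ne s$, chosen with probability proportional to an *entry weight* $w(x)$. Entry weights are zero unless specified. We rescale flows so that the flow from $s$ to $x$ equals $w(x)$, which does not change the encoder.

In our examples, every transition from a state other than $s$ leads either to $s$ or to a state whose cheapest action costs 0. We give the sink's action the cost

$$-\gamma\tau\,\frac{\sum_xw(x)\min_ac_{xa}}{\sum_xw(x)}.$$

The Bellman equation is then solved by $V^*(s)=0$ and $Q^*(z)=c_z$ for all other pairs. So the spread and the gaps can be read from the costs. The spread will always be 1.

Let $S$ be the learned value of the sink. Equation (1) gives

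$$S=\gamma(1-\tau)S+\gamma\tau\,\frac{\sum_xw(x)\,(V_\theta(x)-V^*(x))}{\sum_xw(x)},$$

so by (2),

$$|S|\le\tau H^2. \tag{7}$$

The second part is a *ladder*, which creates an error that no exploration policy can remove. It has $L$ rungs. Each rung is a feature containing two pairs: a *plain* pair of cost 0 and a *marked* pair. Marked pairs cost $+1$ in a positive ladder and $-1$ in a negative one.

Both pairs of rung $i$ lead to the plain state of rung $i+1$, or to $s$ if $i=L$. Plain states after the first rung can be entered in no other way, and marked states are entered only from $s$. Each ladder state has one action, except that the first plain pair may be an action of some outside state.

Suppose that the flow through the first plain pair is at most $W$ under every exploration policy. Fix $\Lambda>1$, and give the marked state of rung $i$ entry weight $(\Lambda-1)\Lambda^{i-1}W$. By induction, the flow through the plain pair of rung $i$ is at most $\Lambda^{i-1}W$. So the encoder gives the marked pair a weight $\omega_i\ge1-1/\Lambda$, and the learned value of the first rung is

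$$\pm\sum_{i=1}^L\gamma^{i-1}\omega_i+\gamma^LS. \tag{8}$$

As $L,\Lambda\to\infty$ and $\tau\to0$, this value tends to $\pm H$, uniformly over exploration policies.

To prove Theorem 2, let $G=1+(1+\gamma)\xi H-\delta$. Take a state $v$ with entry weight 1 and two actions. The action *leave* is the first plain pair of a positive ladder. The action *loop* costs $G$ and returns to $v$. The flow through *leave* is exactly 1, however often the exploration policy loops.

Add a negative ladder whose first plain state has entry weight 1, and raise both costs on its first rung by $G$. Call that rung $f'$. Both ladders use $W=1$.

The pair $(v,\textit{loop})$ updates only a private feature $f$, but is decoded as $(1-\xi)\theta_f+\xi\theta_{f'}$. Every other pair is updated and decoded through its own rung or the sink's feature. The mismatch is $\xi$. The pairs attached to $f'$ have costs $G$ or $G-1$, so the spread is 1.

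Write $J=Q_\theta(v,\textit{leave})$ and $\theta_{f'}=G-J'$. By (8), both $J$ and $J'$ tend to $H$. Since $\theta_f=G+\gamma V_\theta(v)\le G+\gamma J$,

$$\begin{aligned}
Q_\theta(v,\textit{loop})-Q_\theta(v,\textit{leave})&\le G+(1-\xi)\gamma J-\xi J'-J\\
&\longrightarrow\ G-1-(1+\gamma)\xi H=-\delta .
\end{aligned}$$

So for suitable $L$, $\Lambda$ and $\tau$, the greedy policy loops under every exploration policy. It reaches $v$ from every start and then incurs gap $G$ on every step. This proves Theorem 2.

In this example each pair updates a single feature and only the decoder interpolates, as in the nearest-neighbor variant at the end of (Gordon, 1995b). Theorems 1 and 2 thus give a reason to take $p'=p^d$. With that choice, good exploration can remove the horizon from the loss. With any fixed positive mismatch, it cannot do so in general.

## 4 SEARCHING FOR AN EXPLORATION POLICY

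We now suppose that the MDP, the features and $\delta$ are given as rational numbers in binary, and that the exploration policy must be output in the same form. PPAD is the class of search problems defined in (Papadimitriou, 1994). Its complete problems include finding a Nash equilibrium.

**Theorem 3.**

*(a) Finding an exploration policy as in Theorem 1 is in PPAD.*

*(b) If absolute costs are at most $C$, such a policy can be found in time $(2+24CH^2/\delta)^k$ times a polynomial in the input size.*

*(c) Fix a rational $\gamma$ with $H\ge2\cdot10^6$. It is PPAD-hard to find an exploration policy under which some greedy policy, from some start state, has long-run loss at most $10^{-6}H\epsilon$. This holds for communicating MDPs with state aggregation and one or two actions per state.*

In (c), the target is at least $2\epsilon$, so a solution exists by Theorem 1. Together, (a) and (c) show that the problem of Theorem 1 is PPAD-complete. We have not tried to optimize the constants.

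For (a), note that $\tilde\theta^\mu$ can be computed exactly by linear programming. We maximize $\sum_f\theta_f$ subject to

$$\theta_f\le\sum_z\frac{p'_{fz}\mu_z}{\mu(f)}\Big(c_z+\gamma\sum_yp_{zy}v_y\Big),\qquad v_y\le Q_\theta(y,a)\ \text{ for all } y,a.$$

Monotonicity and contraction imply that every feasible $\theta$ is at most $\tilde\theta^\mu$, which is itself feasible. The projection $\Pi$ is a convex quadratic program, so it too is computable in polynomial time (Kozlov *et al.*, 1980). By (5), $\Psi$ has a Lipschitz constant with polynomially many bits.

For a self-map of a rational polytope with these two properties, finding a rational $\nu$ with $\|\Psi(\nu)-\nu\|_2\le\zeta$ is in PPAD, where $\zeta$ is given in binary (Etessami and Yannakakis, 2010). For such a $\nu$ and any flow $\nu'$, the projection inequality gives

$$\langle\nu'-\Psi(\nu),R(\nu)\rangle\le\langle\nu'-\Psi(\nu),\Psi(\nu)-\nu\rangle\le\sqrt2\,\zeta .$$

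Hence $\langle\nu',R(\nu)\rangle\le\langle\nu,R(\nu)\rangle+\zeta(\sqrt2+\|R(\nu)\|_2)$. By (6), a sufficiently small $\zeta$ with polynomially many bits gives (4).

For (b), let $\zeta=\delta/(12H)$, and lay a grid of spacing at most $\zeta$ over $[-CH,CH]^k$. At each grid point $\theta$, test two conditions by linear programming:

1. $\langle\nu',r(\theta)\rangle\le\delta/2+2\zeta$ for all flows $\nu'$.
2. Some $\mu\in(1-\lambda)\mathcal F+\lambda\mu^0$ satisfies $\big|\sum_zp'_{fz}\mu_z(b_z(\theta)-\theta_f)\big|\le2\zeta\mu(f)$ for all $f$.

A grid point within $\zeta$ of the limit constructed in Section 2 passes both tests. If $\theta$ passes with witness $\mu$, then $\|\tilde\theta^\mu-\theta\|\le2\zeta H$ by contraction. So $\mu$ satisfies (4), because $\delta/2+2\zeta+4\zeta H\le\delta$.

For (c), we reduce from PURE-CIRCUIT, which is PPAD-complete (Deligkas *et al.*, 2022). An instance has nodes $1,\dots,N$, each the output of exactly one gate. We must assign each node one of $0,1,\bot$ so that the following hold.

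- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and is 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output is 0 or 1. If the input is 0 or 1, both outputs equal it.

We will build two loops for each node. Each loop is a trap which the learner finds attractive unless the exploration policy spends enough time in it. The two loops share a feature, so they compete, and the winner sets the value of the node.

Let $\eta=10^{-5}$ and $G=\eta H/2$. Take a sink with $\tau=H^{-2}$, and a positive ladder with $L=\lceil2H\rceil$, $\Lambda=4$ and $W=2N+1$. Call the ladder's first plain state $l$. Add the states in the following table, for $j=1,\dots,N$. Each action *loop* costs $G$, and every other action in the table costs 0.

| State and action | Next state |
|---|---|
| $v_0$, *leave* | $l$ |
| $v_0$, *loop* | $e_0$ |
| $e_0$ | $v_0$ |
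| $v_j^\pm$, *leave* | $l$ with probability $\frac1{40}$; input $\pm$ of node $j$ with probability $\frac1{40}$; otherwise $s$ |
| $v_j^\pm$, *loop* | $u_j^\pm$ with probability $1-\eta$; otherwise $o_j^\pm$ |
| $u_j^\pm$ | $v_j^\pm$ |
| $o_j^+$ | $e_j$ |
| $e_j$ | $v_j^+$ |
| $o_j^-$ | $v_j^-$ |
| $u_j^0$ and $o_j^0$ | $s$ |

An input is a distribution over states. To *read node $i$* is to move to $o_i^0$. The *constant $t$* moves to $l$ with probability $t$ and to $s$ otherwise.

- If $j$ is the output of a NOR gate, its input $+$ is the constant $1/4$. Its input $-$ reads one of the gate's two input nodes, chosen uniformly.
- If $j$ is an output of a PURIFY gate, its input $+$ reads the gate's input node. Its input $-$ is the constant $1/3$ for the first output and $2/3$ for the second.

The $2N+1$ *decision states* $v_0,v_j^\pm$ have entry weight 1, as do the states $o_j^0$. Each $u_j^0$ has entry weight $D=(2N+1)/\eta^2$.

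Besides the rungs, the aggregate states are

$$U_j=\{u_j^+,u_j^-,u_j^0\},\qquad O_j=\{o_j^+,o_j^-,o_j^0\},\qquad \mathcal E=\{e_0,\dots,e_N\},$$

together with the sink and each decision state taken alone. There is one feature for each aggregate state and action. The MDP is communicating, has spread 1, and can be written down in polynomial time.

A decision state and the states on its loop can be entered only from $s$, and left only by *leave*. So the flow through each *leave* is exactly 1. Consequently the flow through $l$ is at most $W$, as the ladder requires, and the flow through each $o_j^0$ is at most $2N+1=\eta^2D$.

Suppose that a policy chooses *loop* somewhere. From any start it is eventually absorbed in some loop, since it otherwise keeps returning to $s$. It then incurs gap $G$ at least once in every three steps, so its long-run loss is at least $G/3>10^{-6}H$. Therefore, under any exploration policy that solves the problem in (c), *leave* is greedy at every decision state. Fix such an exploration policy.

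Let $h$ be the learned value of $l$. By (7) and (8),

$$h\ge\tfrac34(1-e^{-2})H-1\ge H/2 .$$

From now on we measure values and costs in units of $h$. Then $l$ has value 1, and each of $G$, $|S|$ and $1-\gamma$ is at most $\eta$.

Every state in the table has learned value in $[-\eta,1]$. To see this, note that their costs are nonnegative, that each has an action of cost 0, and that their successors are $l$, $s$ or other states in the table. So the largest of these values, $m$, satisfies $m\le\gamma\max(m,1)$, and the smallest, $m'$, satisfies $m'\ge\gamma\min(m',-\eta)$.

Write $X_j$, $Y_j$ and $\kappa$ for the learned values of $U_j$, $O_j$ and $\mathcal E$. Since *leave* is greedy at $v_0$, we have $\gamma\le G+\gamma\kappa$, and so

$$\kappa\ge1-2\eta. \tag{9}$$

Fix a node $j$. Let $I^\pm$ be the nominal values of its inputs: $t$ for a constant, $Y_i$ for a reading of node $i$, and the average of the two readings for a NOR gate. Let $J^\pm$ be the learned value of $v_j^\pm$, which is the value of *leave* there. Then $J^\pm=\gamma\big((1+I^\pm)/40+\rho^\pm S\big)$ for some $\rho^\pm\in[0,1]$, so

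$$\Big|J^\pm-\frac{1+I^\pm}{40}\Big|\le2\eta. \tag{10}$$

Let $F^\pm$ be the flow through *loop* at $v_j^\pm$. The encoder weights $\alpha^+,\alpha^-,\alpha^0$ of $U_j$ are proportional to $(1-\eta)F^+$, $(1-\eta)F^-$ and $D$. Equation (1) gives

$$X_j=\gamma(\alpha^+J^++\alpha^-J^-+\alpha^0S)\le\alpha^+J^++\alpha^-J^-+\alpha^0\eta .$$

Let $J=\max(J^+,J^-)$. Since *leave* is greedy at both $v_j^+$ and $v_j^-$,

$$J\le G+\gamma\big((1-\eta)X_j+\eta Y_j\big)\le X_j+3\eta .$$

Combining the two displays,

$$\alpha^+(J-J^+)+\alpha^-(J-J^-)+\alpha^0(J-\eta)\le3\eta. \tag{11}$$

By (10), $J-\eta\ge0.024$. All three terms in (11) are therefore nonnegative, and $\alpha^0\le0.00125$. In particular $F^++F^-\ge D$.

The encoder weights $\beta^+,\beta^-,\beta^0$ of $O_j$ are proportional to $\eta F^+$, $\eta F^-$ and a flow of at most $\eta^2D$. Hence $\beta^0\le\eta$: the traffic that reads a node is too light to disturb it. Also

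$$Y_j=\gamma(\beta^+\kappa+\beta^-J^-+\beta^0S). \tag{12}$$

Now suppose that $|I^+-I^-|\ge0.1$. By (10), $J^+$ and $J^-$ are ordered in the same way and differ by at least $0.0024$. By (11), the side with the smaller input has $\alpha$-weight at most $0.0125$. The other side then carries at least $0.986$ of $F^++F^-$, so its $\beta$-weight is at least $0.98$. Substituting (9) and (10) in (12), we obtain

$$\begin{aligned}
I^+\ge I^-+0.1\quad&\Longrightarrow\quad Y_j\ge(1-\eta)\big(0.98(1-2\eta)-\eta\big)\ge0.9,\\
I^-\ge I^++0.1\quad&\Longrightarrow\quad Y_j\le0.02+0.05+2\eta\le0.1 .
\end{aligned}$$

Assign node $j$ the value 1 if $Y_j\ge0.9$, the value 0 if $Y_j\le0.1$, and $\bot$ otherwise. This assignment can be computed in polynomial time from the exploration policy, using the linear program above.

At a NOR gate, two inputs equal to 0 give $I^-\le0.1$, so the output is 1. One input equal to 1 gives $I^-\ge0.44$, so the output is 0.

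At a PURIFY gate, an input value of at least $0.9$ exceeds both thresholds by more than $0.1$, and a value of at most $0.1$ falls short of both by more than $0.1$. In these cases both outputs copy the input. Any value is at distance at least $1/6$ from one of the two thresholds, so one output is always 0 or 1.

Every gate is satisfied, and Theorem 3 is proved.

The closest earlier result to Theorem 1 is in (Van Roy, 2006), from which we take the idea of averaging residuals over stationary frequencies. That paper shows, for state aggregation, that a fixed point weighted by the frequencies of its own greedy policy has long-run loss $O(\epsilon)$. Such a point need not exist for deterministic policies, and existence is recovered by passing to randomized Boltzmann policies (see also de Farias and Van Roy, 2000). The guarantee then applies to the randomized policy. In Theorem 1 the exploration policy is separate from the learned policy, and the guarantee covers every deterministic greedy policy, however ties are broken.

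Other work obtains loss $O(\epsilon)$ under aggregation by changing the algorithm, through optimism (Dong *et al.*, 2019) or policy gradients (Russo, 2023). Theorem 3 does not apply to those methods. Kolter (2011) chooses the sampling distribution to control the error of off-policy evaluation of a fixed policy. To our knowledge, neither the existence of a good fixed exploration policy for Gordon's algorithm nor the complexity of finding one has been established before.

## References

D. P. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications*, 105(3), 2000.

A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. In *Symposium on Foundations of Computer Science*, 2022.

S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

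K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6), 2010.

D. Gale. The law of supply and demand. *Mathematica Scandinavica*, 3, 1955.

G. J. Gordon. Stable function approximation in dynamic programming. In *International Conference on Machine Learning*, 1995a.

G. J. Gordon. Online fitted reinforcement learning. In *Workshop on Value Function Approximation, International Conference on Machine Learning*, 1995b.

J. Z. Kolter. The fixed points of off-policy TD. In *Advances in Neural Information Processing Systems*, volume 24, 2011.

M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5), 1980.

Y. Li and D. Bertsekas. An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324, 2025.

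C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences*, 48(3), 1994.

D. Russo. Approximation benefits of policy gradient methods with aggregated states. *Management Science*, 69(11), 2023.

S. P. Singh, T. Jaakkola, and M. I. Jordan. Reinforcement learning with soft state aggregation. In *Advances in Neural Information Processing Systems*, volume 7, 1995.

J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.

B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31(2), 2006.
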